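# Significance of Disjoint Minimum-Volume Confidence Sets for Multinomial Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common A/B test declares two distributions different when their confidence sets are disjoint. For categorical data the natural sets to use are the minimum-volume confidence sets (MVCs), and recent work gives a certified procedure for deciding whether two of them intersect. This paper determines how much evidence a certificate of disjointness carries. For two samples of equal size and sets of confidence level $1-\alpha$, coverage bounds the false-alarm probability by $2\alpha$, while a normal approximation suggests $\alpha^2$. We prove that, up to powers of $\log(e/\alpha)$, the worst case is
$$\alpha^{\,e\ln 2}=\alpha^{1.884\ldots}.$$
The upper bound is uniform in the sample size, the number of categories and the underlying distribution. The exponent is attained for every number of categories. The bound follows from a deterministic inequality: whenever two MVCs are disjoint, Fisher's exact test is significant at this level. As a consequence, a recalibrated sequential intersection test uses, at high confidence and on every instance, about $6.15\%$ more samples than the lower bound for all adaptive tests. The union-bound calibration uses twice the lower bound.

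## I. Introduction

Confidence sets are the usual means of turning data into decisions in A/B testing and in bandit algorithms. Each alternative receives its own set, and a difference is declared once the sets separate. The sample cost of this rule depends on the size of the sets and on the confidence level at which they must be drawn.

For multinomial data the question of size is settled. Level sets of the exact $p$-value [1], [2] have the smallest average volume among all valid confidence sets [3]. These MVCs can be nonconvex and disconnected [4]. Lin, Chen, Li, Pimentel-Alarcón and Malloy [5] nevertheless showed how to certify that two of them intersect or are disjoint, and they interpret disjointness as a significant difference.

This paper asks at what level that difference is significant. Coverage gives $2\alpha$ by a union bound. For two normal means with the same known standard error, the answer is $\alpha^{2+o(1)}$, and this calculation underlies the standard advice on overlapping intervals [6], [7]. Finite-sample error bounds for overlap tests of bounded means appear in [8]. None of these results gives the level of the MVC test, which is intended for small counts, where normal approximations fail.

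Our contribution is to show that the correct exponent is
$$\gamma:=e\ln 2 .$$
The constant has an earlier history. Majani and Rumsey showed that the uniform input achieves at least a fraction $\gamma/2$ of the capacity of any binary-input channel [9], [10]. Combining their inequality with the method of types bounds the false-alarm probability by $(n+1)^{O(k)}\alpha^\gamma$ for $n$ samples and $k$ categories. That bound is vacuous unless $\log(1/\alpha)$ is of order $k\log n$ or larger. We remove all dependence on $n$ and $k$, by comparing the exact $p$-value with Fisher's $p$-value one category at a time. We treat fixed samples first and then extend the result to sequential testing.

## II. Notation and Basic Definitions

Let $\Delta_k$ be the probability simplex on $k$ categories. An *outcome* is a vector $\mathbf z$ of $k$ nonnegative integers with sum $n$, and $\mathbb P_{\mathbf p}(\mathbf z)$ is its multinomial probability. Logarithms are natural, $D$ is relative entropy, and $\mathrm{Poi}_\mu$ is the Poisson law with mean $\mu$. The letters $c,C$ denote positive absolute constants that may change from line to line.

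**Definition 1** ($p$-value and MVC [3]). For an outcome $\mathbf x$,
$$\rho_{\mathbf x}(\mathbf p)=\sum_{\mathbf z:\ \mathbb P_{\mathbf p}(\mathbf z)\le \mathbb P_{\mathbf p}(\mathbf x)}\mathbb P_{\mathbf p}(\mathbf z),\qquad \mathcal C^\star_\alpha(\mathbf x)=\{\mathbf p\in\Delta_k:\rho_{\mathbf x}(\mathbf p)\ge\alpha\}.$$

**Definition 2** (Fisher's $p$-value [11]). For outcomes $\mathbf x,\mathbf y$, put $t_i=x_i+y_i$ and $H(\mathbf z)=\prod_i\binom{t_i}{z_i}/\binom{2n}{n}$. Then
$$F(\mathbf x,\mathbf y)=\sum_{\mathbf z:\ H(\mathbf z)\le H(\mathbf x)}H(\mathbf z).$$

If $\mathbf X,\mathbf Y$ are independent outcomes with the same parameter, then $H$ is the law of $\mathbf X$ given $\mathbf X+\mathbf Y$. Hence $\mathbb P(F\le a)\le a$ for all $a\geq 0$.

## III. AB-Testing Significance Problem

The procedure of [5] compares $\alpha$ with
$$M(\mathbf x,\mathbf y)=\sup_{\mathbf p\in\Delta_k}\min\{\rho_{\mathbf x}(\mathbf p),\rho_{\mathbf y}(\mathbf p)\}.$$
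Disjointness of the MVCs implies $M\le\alpha$, and $M<\alpha$ implies disjointness.

**Definition 3** (Size of the intersection test). With $\mathbf X,\mathbf Y$ independent outcomes with parameter $\mathbf p$,
$$\mathrm{size}_{n,k}(\alpha)=\sup_{\mathbf p\in\Delta_k}\mathbb P_{\mathbf p}\big(\mathcal C^\star_\alpha(\mathbf X)\cap\mathcal C^\star_\alpha(\mathbf Y)=\emptyset\big).$$

Our goal is to bound $F$ in terms of $M$. To do so we must exhibit a *witness* $\mathbf p$ at which both exact $p$-values are large. Every witness below has the form $\boldsymbol\mu/n$ with $\boldsymbol\mu=w\mathbf x+(1-w)\mathbf y$ and $w\in[0,1]$.

## IV. Significance of the Intersection Test

### A. Poisson coordinates and outcome probabilities

For $z\ge0$ and $\mu>0$ define
$$f(z)=\log\Gamma(z+1),\qquad \sigma(z)=f(z)-z\log z+z,\qquad d(z,\mu)=z\log\frac z\mu-z+\mu,$$
$$I_\mu(z)=f(z)-f(\mu)-(z-\mu)\log\mu=d(z,\mu)+\sigma(z)-\sigma(\mu).$$
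For positive $\mu_i$ with sum $n$, put $I(\mathbf z)=\sum_iI_{\mu_i}(z_i)$ and let $\mathbf Z$ be multinomial with parameter $\boldsymbol\mu/n$. Then
$$\mathbb P_{\boldsymbol\mu/n}(\mathbf z)=e^{\sigma(n)-\sum_i\sigma(\mu_i)-I(\mathbf z)},\qquad \rho_{\mathbf x}(\boldsymbol\mu/n)=\mathbb P\big(I(\mathbf Z)\ge I(\mathbf x)\big).\tag{1}$$
Appendix A collects elementary estimates for these functions.

### B. A factorial form of the capacity inequality

For integers $x,y\ge0$ with sum $t$, define
$$J_w(x,y)=wf(x)+(1-w)f(y)-f\big(wx+(1-w)y\big),\qquad r_t(x)=2J_{1/2}(x,y).$$
With $z\log z$ in place of $f$, the next bound is the inequality of [9], [10].

**Lemma 1** (Comparison of Jensen gaps). For all $w\in[0,1]$, $J_w(x,y)\le r_t(x)/\gamma$. If $x\ne y$ and $w\notin[1/4,3/4]$, then $J_w(x,y)<J_{1/2}(x,y)$.

*Proof.* Assume $x>y$ and put $h(v)=f(y+v(x-y))$. Then $J_w=\int_0^1K_wh''$, where $K_w(v)=\min\{v(1-w),w(1-v)\}$. So $J_w/J_{1/2}$ is the average of $K_w/K_{1/2}$ under the density proportional to $K_{1/2}h''$.

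The representation $f''(z)=\int_0^\infty e^{-z\tau}\frac{\tau}{e^\tau-1}\,d\tau$ shows that $f''$ decreases. Substituting $\tau\mapsto\tau/z$ shows that $zf''(z)$ increases. Hence $h''$ decreases and $vh''(v)$ increases.

For $w\le1/2$, the ratio $K_w/K_{1/2}$ is nonincreasing. Replacing $h''$ by $1/v$ therefore increases the average, which gives
$$J_w/J_{1/2}\le \frac{2w\log(1/w)}{\log2}.$$
The right side is at most $2/\gamma$, and it is less than $1$ for $w<1/4$. For $w>1/2$ the ratio is nondecreasing, and replacing $h''$ by $1$ gives $J_w/J_{1/2}\le4w(1-w)<1$. ∎

### C. Upper bounds on Fisher's $p$-value

Let $B_t$ be the $\mathrm{Bin}(t,1/2)$ law. Put
$$\Lambda_t(s)=\log\sum_xB_t(x)e^{sr_t(x)},\qquad Q_t=\frac{2(t+2)}\pi,\qquad R=\sum_ir_{t_i}(x_i).$$
Throughout, $u=1-s$.

**Lemma 2** (Chernoff bound). For $0\le s<1$ and $t\geq1$, $\Lambda_t(s)\le\frac12\log\min\{1/u,Q_t\}$. Moreover,
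$$\log(1/F)\ge sR-\sum_i\Lambda_{t_i}(s).$$

*Proof.* We have $r_t=\log(B_t^*/B_t)$, where
$$B_t^*=\frac{\Gamma(t/2+1/2)}{\sqrt\pi\,\Gamma(t/2+1)}\le\sqrt{\frac2{\pi(t+1/2)}}.$$
Here we used Watson's inequality $\Gamma(z+1)/\Gamma(z+\frac12)\ge\sqrt{z+1/4}$ for $z\ge0$ [12]. Since $r_t\ge0$,
$$\Lambda_t(s)\le\Lambda_t(1)=\log\big((t+1)B_t^*\big)\le\tfrac12\log Q_t.$$

Put $a(x)=(2x-t)^2/(2t)$. A sum of independent signs is sub-Gaussian, so $\sum B_te^{sa}\le u^{-1/2}$. Poisson summation gives
$$\sum_x e^{-ua(x)}\le\sqrt{\frac{\pi t}{2u}}\,(1+3e^{-4t})\le\frac{u^{-1/2}}{B_t^*}.$$
By Hölder's inequality,
$$e^{\Lambda_t(s)}=(B_t^*)^s\sum B_t^u\le\Big(\sum B_te^{sa}\Big)^u\Big(B_t^*\sum e^{-ua}\Big)^s\le u^{-1/2}.$$

Finally, $H$ is the law of independent $Y_i\sim B_{t_i}$ conditioned on $\sum Y_i=n$, and $F$ is the $H$-probability that $\sum r_{t_i}(Y_i)\ge R$. By Markov's inequality,
$$F\le e^{-sR+\sum_i\Lambda_{t_i}(s)}\,\frac{\widetilde{\mathbb P}(\sum Y_i=n)}{\mathbb P(\sum Y_i=n)},$$
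where under $\widetilde{\mathbb P}$ the $Y_i$ are independent with laws proportional to $B_{t_i}^u$.

The last ratio is at most $1$, by a peakedness argument as in [13]. Tilt one coordinate at a time. The sum of the other coordinates is symmetric and log-concave. So the probability that the total equals $n$, given $Y_i$, is nonincreasing in $|Y_i-t_i/2|$. The tilt $e^{sr_{t_i}}$ is nondecreasing in that quantity, so it cannot increase the probability. ∎

### D. Comparison in a single category

The counterpart of $\Lambda_t$ for the exact $p$-value is
$$\lambda_\mu(s)=\sup_\nu\big\{s\,\mathbb E_\nu I_\mu-D(\nu\|\mathrm{Poi}_\mu)\big\},$$
where $\nu$ ranges over laws with mean $\mu$ and finite relative entropy. Write $g_0(\mu)=\mathbb E_{\mathrm{Poi}_\mu}I_\mu\ge0$. Then $\lambda_\mu(s)\ge sg_0(\mu)$.

**Lemma 3** (One category). There is an absolute $c_1>0$ such that, whenever $t=x+y\ge1$, $\mu=wx+(1-w)y>0$ and $0\le s<1$,
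$$sJ_w(x,y)-\lambda_\mu(s)\le\frac{sr_t(x)-\Lambda_t(s)}\gamma-c_1s\,\mathbf 1\{\mu\ge1/10\}.$$

This inequality has no positive error term, so it can be summed over any number of categories. The proof is in Appendix B.

### E. Lower bounds on the exact $p$-value

The next two lemmas concern $\mathbf Z$ and $I$ as in (1). They are proved in Appendices C and D.

**Lemma 4** (High levels). There is an absolute $C_0$ such that, if $k\ge3$, all $\mu_i\ge1/20$, and $C_0k\le b\le0.7\,n\log k$, then
$$\mathbb P(I(\mathbf Z)\ge b)\ge\Big(\frac{c\min\{b,n\}}k\Big)^{k/2}b^{-C}e^{-b}.$$

**Lemma 5** (Many categories). For $K,\varepsilon>0$ there is $k_0$ with the following property. Suppose $k\ge k_0$, at least half of the $\mu_i$ are at least $1/10$, and $J\le Kk$.

(a) If $J\le\sum_ig_0(\mu_i)-\varepsilon k$, then $\mathbb P(I(\mathbf Z)\ge J)\ge1/2$.

(b) In all cases,
$$-\log\mathbb P(I(\mathbf Z)\ge J)\le\sup_{0\le s<1}\Big\{sJ-\sum_i\lambda_{\mu_i}(s)\Big\}+\varepsilon k.$$

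### F. Significance guarantee

**Theorem 1** (Disjointness implies Fisher significance). There is an absolute constant $C$ such that, for all $n$, $k$ and all outcomes $\mathbf x,\mathbf y$,
$$F(\mathbf x,\mathbf y)\le C\,M(\mathbf x,\mathbf y)^{\gamma}\,\Big(\log\frac e{M(\mathbf x,\mathbf y)}\Big)^C .$$

*Proof.* Our witnesses vanish on categories with $t_i=0$. Deleting those categories changes neither $F$ nor the $p$-values at the witnesses, so assume all $t_i\ge1$. The outcome $\mathbf x$ is a mode of $\mathbb P_{\mathbf x/n}$. Thus $M=1$ if $\mathbf x=\mathbf y$, and we assume $\mathbf x\ne\mathbf y$. It suffices to prove
$$F\le CM^\gamma\big(\log(e/F)\big)^C,\tag{2}$$
because either $F\le M^\gamma$ or $\log(e/F)\le\gamma\log(e/M)$. We fix a large absolute constant $K$ in Case 1, and then $k_0$ in Case 2.

*Case 1: $R\ge Kk$.* Choose $w$ to maximize $J=\sum_iJ_w(x_i,y_i)$. By Lemma 1, $w\in[1/4,3/4]$ and $J\le R/\gamma$. In particular, all $\mu_i\ge1/4$. Stationarity in $w$ says that
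$$\sum_i\big[f(z_i)-f(\mu_i)-(z_i-\mu_i)f'(\mu_i)\big]$$
takes the same value at $\mathbf z=\mathbf x$ and $\mathbf z=\mathbf y$. Averaging with weights $w$ and $1-w$ shows that this value is $J$. Hence $I(\mathbf x)=J+\sum_i(x_i-\mu_i)\sigma'(\mu_i)$, and likewise for $\mathbf y$. Since $0\le\sigma'(\mu)\le1/(2\mu)$ and $x_i,y_i\le4\mu_i$,
$$I(\mathbf x),\ I(\mathbf y)\le b:=R/\gamma+2k.\tag{3}$$

Suppose $k\ge3$. Since $r_t\le t\log2$, we have $R/\gamma\le2n/e$. For large $K$ this gives $C_0k\le b\le0.76n\le0.7n\log k$. By (1) and Lemma 4,
$$M\ge(cR/k)^{k/2}R^{-C}e^{-R/\gamma}.\tag{4}$$

Suppose $k=2$, labelled so that $x_1\ge\mu_1$. Binomial probabilities are nonincreasing beyond the mean, so $\rho_{\mathbf x}(\boldsymbol\mu/n)\ge\mathbb P(Z_1\ge x_1)$. By [14], this tail is at least $1-\Phi(\sqrt{2d})$, where $d=\sum_id(x_i,\mu_i)$ and $\Phi$ is the standard normal distribution function. By (3) and (A2), $d\le b+C\log b$. The same argument applies to $\mathbf y$, so
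$$M\ge c\,b^{-C}e^{-b},\tag{5}$$
and (4) holds again.

Lemma 2 with $u=k/(2R)$ gives $F\le(2eR/k)^{k/2}e^{-R}$. Therefore
$$F/M^\gamma\le R^C\big(C(R/k)^{1-\gamma}\big)^{k/2}.$$
For large $K$ the right side is at most $R^C$, and also $F\le e^{-R/2}$. This proves (2).

*Case 2: $R<Kk$ and $k\ge k_0$.* Now choose $w$ so that $\mathbb P_{\boldsymbol\mu/n}(\mathbf x)=\mathbb P_{\boldsymbol\mu/n}(\mathbf y)$. Such a $w$ exists by continuity, since $\mathbf y$ is a mode at $w=0$ and $\mathbf x$ is a mode at $w=1$. The common probability is positive, so all $\mu_i>0$. Moreover,
$$I(\mathbf x)=I(\mathbf y)=J:=\sum_iJ_w(x_i,y_i)\le R/\gamma\le Kk,\qquad M\ge\mathbb P(I(\mathbf Z)\ge J).$$

We claim that at least half of the $\mu_i$ are at least $1/10$. This is clear for $w\in[0.1,0.9]$, so by symmetry let $w<0.1$. The differences
$$I_{\mu_i}(x_i)-I_{\mu_i}(y_i)=\log(x_i!/y_i!)-(x_i-y_i)\log\mu_i$$
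sum to zero, and they obey the following bounds.

- If $y_i=0$, the difference is at least $x_i\log(10/e)\ge1$.
- If $x_i\ge y_i\ge1$, it is nonnegative. Indeed, for $x_i>y_i$ the geometric mean of $y_i+1,\dots,x_i$ is at least $y_i+(x_i-y_i)/e\ge\mu_i$.
- If $x_i\le y_i-2$, it is nonnegative, because the arithmetic mean of $x_i+1,\dots,y_i$ is at most $\mu_i$.
- If $x_i=y_i-1$, it is at least $\log0.9>-1$.

So at least half of the categories have $y_i\ge1$, which proves the claim.

Put $\ell=\log(1/F)/\gamma$, $\lambda=\sum_i\lambda_{\mu_i}$ and $c_2=c_1/2$. Summing Lemma 3 and applying Lemma 2 gives
$$sJ-\lambda(s)\le\ell-c_2sk\qquad(0\le s<1).\tag{6}$$

If $J\le\sum g_0(\mu_i)-c_2k/2$, then $M\ge1/2$ by Lemma 5(a), and (2) holds. Otherwise, for $s\le1/2$, the Gibbs variational principle and (A4) give
$$\lambda_\mu(s)\le\log\mathbb E_{\mathrm{Poi}_\mu}e^{sI_\mu}\le sg_0(\mu)+Cs^2.$$
Taking a small constant $s$ in (6) now shows that $\ell\ge c_3k$ for an absolute $c_3>0$.

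Let $s_0=c_3/(2K)$. For $s\le s_0$ we have $sJ-\lambda(s)\le s_0Kk\le\ell-c_3k/2$. For $s\ge s_0$, (6) bounds the same quantity by $\ell-c_2s_0k$. Lemma 5(b) with $\varepsilon=\min\{c_3/2,c_2s_0\}$ yields $M\ge e^{-\ell}$, that is, $F\le M^\gamma$.

*Case 3: $R<Kk$ and $k<k_0$.* It suffices to show $M\ge c$. Use the witness of Case 1, for which (3) holds with $b$ bounded. For $k=2$, apply (5). For $k\ge3$, put $b'=\max\{b,C_0k\}$. If $n\ge2b'$, apply Lemma 4 at level $b'$. Otherwise $n$ is bounded and every outcome has probability at least $(4n)^{-n}$. ∎

To prove sharpness, define
$$\mathrm{Cap}(\mathbf p,\mathbf p')=\min_{\mathbf q}\max\{D(\mathbf p\|\mathbf q),D(\mathbf p'\|\mathbf q)\}.$$
This is the capacity of the channel with rows $\mathbf p,\mathbf p'$ [15]. It equals the maximum over $w$ of $wD(\mathbf p\|\mathbf q_w)+(1-w)D(\mathbf p'\|\mathbf q_w)$, where $\mathbf q_w=w\mathbf p+(1-w)\mathbf p'$. It is continuous and at most $\log2$.

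As in [5], counting the terms of the $p$-value gives $\mathbb P_{\mathbf q}(\mathbf x)\le\rho_{\mathbf x}(\mathbf q)\le(n+1)^k\mathbb P_{\mathbf q}(\mathbf x)$. The method of types gives $(n+1)^{-k}\le\mathbb P_{\mathbf q}(\mathbf x)e^{nD(\mathbf x/n\|\mathbf q)}\le1$. Hence
$$\big|\log M(\mathbf x,\mathbf y)+n\,\mathrm{Cap}(\mathbf x/n,\mathbf y/n)\big|\le k\log(n+1).\tag{7}$$

**Theorem 2** (Size of the intersection test). Let $\alpha\in(0,1)$ and $L=\log(e/\alpha)$. There is an absolute constant $C$ such that
$$\mathrm{size}_{n,k}(\alpha)\le CL^C\alpha^{e\ln2}\qquad\text{for all }n,k.$$
For every $k\ge2$ there is a constant $C_k$, independent of $\alpha$, such that
$$\sup_n\ \mathrm{size}_{n,k}(\alpha)\ge\frac{\alpha^{e\ln2}}{C_kL^{C_k}}.$$

*Proof.* Disjointness gives $M\le\alpha$. Since $\log(e/M)\le L\log(e\alpha/M)$, Theorem 1 gives $F\le CL^C\alpha^\gamma$. The upper bound follows from $\mathbb P(F\le a)\le a$.

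For the lower bound, let $t\ge2$ be the least integer with $(t^2+1)^ke^{-t/e}<\alpha$. Then $t\le e\log(1/\alpha)+C_k(1+\log L)$. Take
$$n=t^2,\qquad\mathbf x=(t,n-t,0,\dots,0),\qquad\mathbf y=(0,n,0,\dots,0).$$
With $w=1/e$, the first category alone gives
$$n\,\mathrm{Cap}(\mathbf x/n,\mathbf y/n)\ge w\,d(t,wt)+(1-w)\,d(0,wt)=t/e.$$
By (7), $M<\alpha$, so the MVCs are disjoint.

Under $\mathbf p=(\mathbf x+\mathbf y)/(2n)$, the pooled count in the first category has mode $t$. The pair $(\mathbf x,\mathbf y)$ therefore has probability at least
$$\frac1{2n+1}\cdot\frac{\binom nt}{\binom{2n}t}\ge\frac{2^{-t}(1-1/t)^t}{2n+1}\ge\frac{2^{-t}}{4(2t^2+1)}.$$
The bound on $t$ completes the proof. ∎

## V. Extension to Sequential Testing

Fix $\delta\in(0,1)$ and put $\delta_n=\delta/(n(n+1))$. By Theorem 2, there are absolute constants $c\le1$ and $C$ such that
$$\alpha_n=c\,\big(\delta_n/(\log(e/\delta_n))^C\big)^{1/\gamma}$$
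satisfies $\mathrm{size}_{n,k}(\alpha_n)\le\delta_n$ for every $k$.

In each round, draw one sample from each of $\mathbf p_A$ and $\mathbf p_B$. Stop and declare a difference at the first round $N$ in which the MVCs at level $1-\alpha_N$ are disjoint. The test uses $2N$ samples.

**Theorem 3** (Efficiency of the intersection rule).

(a) If $\mathbf p_A=\mathbf p_B$, then $\mathbb P(N<\infty)\le\delta$.

(b) For every fixed $k$ and $\mathbf p_A\ne\mathbf p_B$,
$$\lim_{\delta\to0}\frac{\mathbb E[2N]}{\log(1/\delta)}=\frac{2}{e\ln2}\cdot\frac1{\mathrm{Cap}(\mathbf p_A,\mathbf p_B)}.$$

(c) Consider any sequential test, with adaptive choice of which distribution to sample, whose false-alarm probability is at most $\delta$. If it almost surely declares a difference under $(\mathbf p_A,\mathbf p_B)$, then it uses at least $\log(1/\delta)/\mathrm{Cap}(\mathbf p_A,\mathbf p_B)$ samples on average.

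*Proof.* Part (a) follows from $\sum_n\delta_n=\delta$.

For (b), write $\mathrm{Cap}=\mathrm{Cap}(\mathbf p_A,\mathbf p_B)$ and let $\widehat{\mathrm{Cap}}_n$ be its empirical value after $n$ rounds. Fix $0<\varepsilon<\mathrm{Cap}$. By continuity and Hoeffding's inequality, the last round $N_\varepsilon$ with $\widehat{\mathrm{Cap}}_n<\mathrm{Cap}-\varepsilon$ has finite mean. Also,
$$\log(1/\alpha_n)=\gamma^{-1}\log(1/\delta)+O\big(\log(n+1)+\log\log(e/\delta)\big).$$
So (7) gives
$$N\le N_\varepsilon+(1+o(1))\frac{\log(1/\delta)}{\gamma(\mathrm{Cap}-\varepsilon)},$$
where the $o(1)$ is deterministic. This proves the upper limit.

At the stopping time, (7) gives $N\,\widehat{\mathrm{Cap}}_N+k\log(N+1)\ge\gamma^{-1}\log(1/\delta)$. Thus $N\to\infty$ and $\widehat{\mathrm{Cap}}_N\to\mathrm{Cap}$ almost surely as $\delta\to0$. Fatou's lemma gives the lower limit.

Part (c) is the standard change-of-measure bound, as in [16]. Compare with the null hypothesis in which both distributions equal the minimizer $\mathbf q$ in the definition of $\mathrm{Cap}$. If the expected sample counts $\mathbb E N_A,\mathbb E N_B$ are finite, Wald's identity and data processing give
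$$\log(1/\delta)\le\mathbb E[N_A]D(\mathbf p_A\|\mathbf q)+\mathbb E[N_B]D(\mathbf p_B\|\mathbf q)\le\mathbb E[N_A+N_B]\,\mathrm{Cap}.\qquad∎$$

The ratio between (b) and (c) is $2/\gamma=1.0614\ldots$ on every instance. With the union-bound levels $\alpha_n=\delta_n/2$, the same proof gives the ratio $2$.

The power $1/\gamma$ cannot be lowered. Suppose $\alpha_n\ge\delta^\kappa n^{-a}$ for fixed $a\geq0$ and $0<\kappa<1/\gamma$. In the construction of Theorem 2, take the least $t\geq 2$ with $(t^2+1)^ke^{-t/e}<\delta^\kappa t^{-2a}$. The false-alarm probability is then at least $\delta^{\kappa\gamma+o(1)}$, which exceeds $\delta$ for small $\delta$.

## VI. Summary

This paper determined the significance level carried by two disjoint MVCs. In the worst case it is $\alpha^{e\ln2}$ up to logarithmic factors, uniformly in the sample size and the number of categories. The exponent is attained by a rare category that appears in only one sample. After recalibration, the intersection rule is asymptotically within $6.15\%$ of the lower bound for adaptive sequential tests.

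The results assume equal sample sizes. We have not determined the sharp power of the logarithm, and the constants are not optimized, so the bounds do not yet give a numerical calibration at conventional levels such as $\alpha=0.05$.

## Appendix

### A. Elementary estimates and tilted laws

Standard digamma bounds show that $\sigma$ is increasing and concave, with $\sigma(0)=0$ and
$$\sigma'(z)\le\frac1{2z},\qquad0\le\sigma(z)-\tfrac12\log(1+z)\le1.\tag{A1}$$
Write $d=d(z,\mu)$. If $z\ge\mu/2$, then $\sigma(\mu)-\sigma(z)\le C$. If $z<\mu/2$, then $d\ge c\mu$. In both cases,
$$I_\mu(z)\ge d-\tfrac12\log(1+d)-C\ge d/2-C.\tag{A2}$$
The bounds $\frac{(z-\mu)^2}{2(\mu+|z-\mu|)}\le d\le\frac{(z-\mu)^2}\mu$ and (A1) give
$$|z-\mu|\le C(\sqrt{\mu d}+d),\qquad I_\mu(z)\le\frac{2(z-\mu)^2}\mu+\frac1{16\mu}.\tag{A3}$$
By (A1)–(A3), for $0\le s<1$ and uniformly in $\mu>0$,
$$\mathbb E_{\mathrm{Poi}_\mu}e^{sI_\mu}=e^{-\sigma(\mu)}\sum_ze^{-uI_\mu(z)}\le C_s.\tag{A4}$$

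By the Gibbs variational principle, $\lambda_\mu(s)$ is attained by the Conway–Maxwell–Poisson law $\nu_{\mu,s}(z)\propto e^{\theta z}/z!^u$, with $\theta$ chosen to give mean $\mu$. This law depends continuously on $s\in[0,1)$.

The recursion $z^u\nu(z)=e^\theta\nu(z-1)$ gives $e^\theta=\mathbb EZ^u$ and $\mu=e^\theta\mathbb E(Z+1)^s$. By Jensen's inequality,
$$\log\mu-s\log(\mu+1)\le\theta\le u\log\mu.$$
Since $\lambda_\mu(s)+sf(\mu)=\log\sum_z(e^{\theta z}/z!^u)-\theta\mu+\mu\log\mu-\mu$, we obtain
$$\frac{\partial}{\partial\mu}\big[\lambda_\mu(s)+sf(\mu)\big]=\log\mu-\theta\le s\log(\mu+1).\tag{A5}$$
The same bounds on $\theta$, together with $\lambda_\mu\ge0$, give
$$\log\frac{\nu_{\mu,s}(z)}{\mathrm{Poi}_\mu(z)}=sI_\mu(z)+(\theta-u\log\mu)(z-\mu)-\lambda_\mu(s)\le sI_\mu(z)+1.\tag{A6}$$

### B. Detailed Proof of Lemma 3

We bound $\lambda_\mu$ from below using Poisson and negative binomial laws.

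**Step 1: Negative binomial laws.** Let $Z$ be negative binomial with shape $r$ and mean $\mu$, and put $v=1+\mu/r$. Its relative entropy with respect to $\mathrm{Poi}_\mu$ is
$$\mathbb E\log\Gamma(Z+r)-\log\Gamma(r)+r\log r-(\mu+r)\log(\mu+r)+\mu.$$
The function $\log\Gamma(z)-(z-\frac12)\log z+z$ is decreasing. Hence, with $\chi(z)=\log\Gamma(z+r)-sf(z)$,
$$\lambda_\mu(s)\ge\tfrac12\log v-\big(\mathbb E\chi(Z)-\chi(\mu)\big).\tag{B1}$$

For $r=\mu$, the law is $\mathbb P(Z=z)=\frac{\Gamma(z+\mu)}{z!\,\Gamma(\mu)}2^{-z-\mu}$, and (B1) reads
$$\lambda_\mu(s)\ge sg_1(\mu)-g_2(\mu)+\tfrac12\log2,\tag{B2}$$
where $g_1(\mu)=\mathbb Ef(Z)-f(\mu)$ and $g_2(\mu)=\mathbb E\log\Gamma(Z+\mu)-\log\Gamma(2\mu)$.

For a second bound, let $0<s<1$ and define $r\geq 7/6$ by $s(\mu+r-\frac12)=\mu+\frac23$. We use the trigamma bounds $\psi'(x)\le1/(x-\frac12)$ and $\psi'(x)\ge\frac1x+\frac1{2x^2}\ge1/(x-\frac13)$, valid for $x\ge1$. For all $z\ge0$ they give
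$$\chi''(z)\le\frac{u(z-\mu)}{(z+r-\frac12)(z+\frac23)}\le\frac{u(z-\mu)}{(\mu+r-\frac12)(\mu+\frac23)}.$$
Integrate twice from $\mu$ and use $\mathbb E(Z-\mu)^3=\mu v(2v-1)$. With $N=\mu+r$, we have $u=(r-\frac76)/(N-\frac12)$ and $2v-1\le2(N-\frac12)/r$. Therefore
$$\mathbb E\chi(Z)-\chi(\mu)\le\frac{u\mu v(2v-1)}{6(N-\frac12)(\mu+\frac23)}\le\frac{r-\frac76}{3r^2}\cdot\frac{\mu N}{(N-\frac12)(\mu+\frac23)}\le\frac1{14}.$$
In the last product, the first factor is at most $1/14$ and the second is at most $1$. Since $v=(\mu+\frac23+\frac s2)/(u\mu+\frac23+\frac s2)$, we conclude that
$$\lambda_\mu(s)\ge-\frac12\log\Big(u+\frac{7s}{6\mu+7}\Big)-\frac1{14}.\tag{B3}$$

**Step 2: $g_0$ and $g_1$ increase, and $g_2$ decreases.** By the integral representation of $(\log\Gamma)''$, each of these functions has the form
$$\int_0^\infty\big(e^{-\mu\varphi(\tau)}-e^{-\mu j\tau}\big)\omega(\tau)\,d\tau,$$
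with the following ingredients.

| | $\varphi(\tau)$ | $j$ | $1/\omega(\tau)$ |
|---|---|---|---|
| $g_0$ | $1-e^{-\tau}$ | $1$ | $\tau(e^\tau-1)$ |
| $g_1$ | $\log(2-e^{-\tau})$ | $1$ | $\tau(e^\tau-1)$ |
| $g_2$ | $\log(2e^\tau-1)$ | $2$ | $\tau(1-e^{-\tau})$ |

By Fubini's theorem the integral equals $\int_0^\infty e^{-a}W(a/\mu)\,da$, where $W(a)=\int_{a/j}^{\varphi^{-1}(a)}\omega$. Beyond the range of $\varphi$ the upper limit is $\infty$, and $W$ decreases there. This occurs only for $g_0$ and $g_1$. Within the range, writing $\tau=\varphi^{-1}(a)$,
$$W'(a)=\omega(\tau)/\varphi'(\tau)-\omega(a/j)/j.$$

- For $g_0$, $W'\le0$ is equivalent to $e^a-1\le-\log(1-a)$, which holds term by term.
- For $g_1$, put $b=e^a-1$. Then $W'\le0$ is equivalent to $(1+b)\log(1+b)\le-\log(1-b)$. The quantity $b+b^2/2$ lies between the two sides.
- For $g_2$, put $h=a/2$. Then $W'\ge0$ is equivalent to $\log\cosh h\le h\tanh(h/2)$, which follows from concavity of $\tanh$ on $[0,\infty)$.

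These signs give the claimed monotonicity in $\mu$.

**Step 3: $t\le5$.** Let $G(\mu)=\mathbb E_{\mathrm{Poi}_\mu}f(Z)$. It is increasing and convex, with $G'(\mu)=\mathbb E_{\mathrm{Poi}_\mu}\log(Z+1)$.

For $t=1$, we have $sr_1-\Lambda_1(s)=0$. The left side of the lemma is at most $s(J_w-g_0(\mu))=-sG(\mu)$, which suffices.

Now let $t\ge2$ and $x\ge y$. If $x>y$, then $A(\mu)=wf(x)+(1-w)f(y)$ is affine in $\mu\in[y,x]$. Its slope is the average of $\log j$ over $y<j\le x$. Pairing $j$ with $t+1-j$ shows that this slope is at least $a_t:=(\log t!)/t$.

We use the following bounds. These, and the three values in Step 4, come from summing the explicit, geometrically convergent series that define them.

| $t$ | $m_t$ | $G'(m_t)<$ | $a_t>$ | $g_0(m_t)>$ | $\Lambda_t(1)/\gamma<$ |
|---|---|---|---|---|---|
| 2 | 5/9 | 0.3452 | 0.3465 | 0.2165 | 0.2153 |
| 3 | 1 | 0.574 | 0.597 | 0.304 | 0.281 |
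| 4 | 1.5 | 0.792 | 0.794 | 0.362 | 0.334 |
| 5 | 1.9 | 0.944 | 0.957 | 0.392 | 0.378 |

The left side of the lemma is at most $s(J_w-g_0(\mu))=s(A(\mu)-G(\mu))$. This expression increases in $\mu$ while $\mu\le m_t$. Since $m_t\le t/2\le x$, it suffices to bound it for $\mu\ge m_t$, a condition that is automatic when $x=y$. By Lemma 1 and Step 2, it is then at most $s(r_t(x)/\gamma-g_0(m_t))$. Convexity gives $\Lambda_t(s)\le s\Lambda_t(1)$, and the last two columns finish this case.

**Step 4: $t\ge6$.** Put $m_t=e^{a_t}-1$, which increases with $t$ and is at most $t/2$. By (A5),
$$sJ_w-\lambda_\mu(s)=sA(\mu)-[\lambda_\mu(s)+sf(\mu)]$$
is nondecreasing in $\mu$ while $\mu\le m_t$. So we may again assume $\mu\ge m_t$. By Lemma 1, it remains to prove
$$\lambda_\mu(s)-\Lambda_t(s)/\gamma\ge cs.\tag{B4}$$
Note that $m_6>1.99$ and $m_{11}>3.9$.

*Suppose $s\le1/2$.* Then $\lambda_\mu(s)\ge sg_0(1.9)\ge0.39s$. Lemma 2 gives $\Lambda_t(s)/\gamma\le s(\log2)/\gamma=s/e\le0.37s$.

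*Suppose $s\ge1/2$ and $t\le18$.* We have
$$g_1(1.99)>0.705,\qquad g_1(3.9)>0.85,\qquad g_2(1.99)<0.503.$$
By (B2) and Step 2, $\lambda_\mu(s)\ge0.705s-0.157$ for $t\le10$, and $\lambda_\mu(s)\ge0.85s-0.157$ for $t\ge11$. Since $\Lambda_t$ is convex, it suffices to compare these lines with $\Lambda_t/\gamma$ at the two endpoints.

At $s=1/2$, both lines exceed $0.195$, while $\Lambda_t(1/2)/\gamma\le1/(2e)<0.184$. At $s=1$, the lines equal $0.548$ and $0.693$. The bound $\Lambda_t(1)/\gamma\le(\log Q_t)/(2\gamma)$ is below $0.540$ for $t\le10$ and below $0.676$ for $t\le18$.

*Suppose $s\ge1/2$ and $t\ge19$.* Stirling's bound gives $m_t\ge t/e-1+\log(2\pi t)/(2e)$. Hence $6\mu+7\ge2.2(t+2)$, and $7/(6\mu+7)\le\kappa:=2.03/Q_t$.

Let $V=\min\{1/u,Q_t\}\in[2,Q_t]$. Since $1/\gamma<0.531$, (B3) and Lemma 2 give
$$\lambda_\mu(s)-\frac{\Lambda_t(s)}\gamma\ge-\frac12\log\big[(1-\kappa)V^{-0.469}+\kappa V^{0.531}\big]-\frac1{14}.$$
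The bracket is convex in $\log V$. Its values at the endpoints are $(1+\kappa)2^{-0.469}$ and $(3.03-2.03/Q_t)Q_t^{-0.469}$. Both decrease in $Q_t\ge13.3$, and both are below $0.856<e^{-1/7}$. This proves (B4). ∎

### C. Detailed Proof of Lemma 4

We construct many outcomes below level $b$ and translate them together across that level. Let $\mu_k$ be the smallest mean, and put $\beta=\min\{b,n\}/k$ and $\eta=0.01$. The constant $C_0$ is taken large enough for each step.

**Starting points.** Let $h_i=\lfloor\eta\sqrt{\mu_i\beta}\rfloor$. Then $\sum h_i\le\eta\sqrt{n\min\{b,n\}}$. By the pigeonhole principle, there is a set $\Xi$ of vectors $\boldsymbol\xi\in\prod_i\{0,\dots,h_i\}$ with a common sum $T\le\sum h_i$ and
$$|\Xi|\ge\frac{(\eta^2\beta)^{k/2}\prod_i\sqrt{\mu_i}}{2\sqrt{bn}}.\tag{C1}$$
Choose nonnegative integers $a_i$ with sum $n-T$ and $|a_i-(1-T/n)\mu_i|\le1$. Each $\mathbf z=\mathbf a+\boldsymbol\xi$ is an outcome with $|z_i-\mu_i|\le h_i+1+T\mu_i/n$. By (A3),
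$$I(\mathbf z)\le12\eta^2b+Ck<b.$$

**Paths.** Move the units counted by $a_1,\dots,a_{k-1}$ into category $k$ one at a time, in an order that does not depend on $\boldsymbol\xi$. Every intermediate vector is an outcome. At the end, category $k$ holds at least $0.99n$ units. Since $\mu_k\le n/k$, data processing and $\sigma(\mu)\le0.01\mu+C$ show that the final outcome has
$$I\ge n(0.99\log k-0.057)-0.01n-Ck\ge1.3b-Ck>b+1.$$

At any outcome with $I(\mathbf z)\le b+1$, (A2) gives $d(z_i,\mu_i)\le Cb$ for every $i$. By (A3),
$$|z_i-\mu_i|\le C(\sqrt{\mu_ib}+b).\tag{C2}$$
Each path therefore first exceeds $b+1$ within $m=\lceil C(\sqrt{\mu_kb}+b)\rceil$ moves. A move from category $i$ changes $I$ by
$$\log\frac{z_k+1}{\mu_k}+\log\frac{\mu_i}{z_i},\qquad z_i\ge1.$$
Until the path exceeds $b+1$, (C2) bounds this change above by $C\log b$.

If $\mu_k<b^3$, then $m\le Cb^2$, and every path visits the shell $\{b\le I\le b+C\log b\}$ at least once within $m$ moves. If $\mu_k\ge b^3$, then (C2) bounds each increase by $C\sqrt{b/\mu_k}\le1/2$. Every path then makes at least $c\sqrt{\mu_k/b}$ visits to $\{b\le I\le b+1\}$ within $m\le C\sqrt{\mu_kb}$ moves.

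In both cases, each path spends at least a fraction $cb^{-2}$ of its first $m$ moves in the shell.

**Counting.** After a given number of moves, distinct starting points remain distinct. Averaging over the number of moves shows that the shell contains at least $cb^{-2}|\Xi|$ outcomes. By (1) and (A1), each has probability at least
$$c^k\sqrt n\,\Big(\prod_i\mu_i^{-1/2}\Big)b^{-C}e^{-b}.$$
Combining this with (C1) proves the lemma. ∎

### D. Detailed Proof of Lemma 5

**(a)** Let $\mu_1$ be the largest mean. Relative to independent Poisson variables, the law of $(Z_2,\dots,Z_k)$ has density at most
$$\frac{\max_z\mathrm{Poi}_{\mu_1}(z)}{\mathrm{Poi}_n(n)}\le Ce^{\sigma(n)-\sigma(\mu_1)}\le C\sqrt k.$$
Under the Poisson laws, $I_{\mu_i}$ has mean $g_0(\mu_i)\le C$ and bounded variance, by (A2) and (A4). Also $I_{\mu_1}\ge-C$. For large $k$, Chebyshev's inequality gives $\mathbb P(I(\mathbf Z)<J)\le C\sqrt k/(\varepsilon^2k)\le1/2$.

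**(b)** Put $\zeta=\min\{1/2,\varepsilon/(2K)\}$. In this proof, constants and $o(k)$ terms may depend on $K$ and $\varepsilon$, but not on $n$ or $\boldsymbol\mu$. Note that $n\ge k/20$.

Let $B$ consist of the $\lceil k/\sqrt{\log k}\rceil$ categories with the largest means, and let $O$ be its complement. For large $k$, all means in $B$ are at least $1/10$. Their sum satisfies $\mu_B\ge n/\sqrt{\log k}$. We change measure on $O$, and use $B$ to absorb the total count and to supply any remaining deficit in $I$.

*The categories in $O$.* Let $m(s)=\sum_{i\in O}\mathbb E_{\nu_{\mu_i,s}}I_{\mu_i}\ge0$. Choose $s=0$ if $m(0)\ge J$. Otherwise choose $s=1-\zeta$ if $m(1-\zeta)\le J$. In the remaining case choose $s\in(0,1-\zeta)$ with $m(s)=J$.

Write $m=m(s)$ and
$$\mathcal D=\sum_{i\in O}D(\nu_{\mu_i,s}\|\mathrm{Poi}_{\mu_i})=sm-\sum_{i\in O}\lambda_{\mu_i}(s).$$
By (A4), $\sum_{i\in B}\lambda_{\mu_i}(s)\le C|B|=o(k)$. In each of the three cases, therefore,
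$$\mathcal D+(J-m)_+\le sJ-\sum_{i=1}^k\lambda_{\mu_i}(s)+\zeta Kk+o(k).\tag{D1}$$

By (A2)–(A4) and (A6), under $\nu_{\mu,s}$ we have $\operatorname{Var}I_\mu\le C$ and $\operatorname{Var}Z\le C(\mu+1)$. The log-likelihood ratio in (A6) also has bounded variance, since it is at most $sI_\mu+1$ and falls below $-a$ with probability at most $e^{-a}$.

By Chebyshev's inequality, with probability at least $1/2$ under the product of the tilted laws, the total log-likelihood ratio is at most $\mathcal D+C\sqrt k$ and
$$\sum_{i\in O}I_{\mu_i}(z_i)\ge m-C\sqrt k,\qquad\Big|\sum_{i\in O}(z_i-\mu_i)\Big|\le C\sqrt n.\tag{D2}$$
So (D2) has probability at least $e^{-\mathcal D-o(k)}$ under independent Poisson variables.

On (D2), the remaining count $n_B=n-\sum_Oz_i$ satisfies $n_B/\mu_B\to1$ uniformly. The multinomial marginal on $O$ has density
$$\frac{\mathrm{Poi}_{\mu_B}(n_B)}{\mathrm{Poi}_n(n)}\ge e^{-d(n_B,\mu_B)}\ge e^{-C\sqrt{\log k}}$$
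relative to the Poisson law. Hence (D2) also has multinomial probability at least $e^{-\mathcal D-o(k)}$.

*The categories in $B$.* Condition on counts in $O$ that satisfy (D2). The counts in $B$ are then multinomial with means $\mu_i'=\mu_in_B/\mu_B\ge1/20$. By (A1),
$$\sum_{B}I_{\mu_i}(z_i)=\sum_BI_{\mu_i'}(z_i)+d(n_B,\mu_B)+\sum_B\big(\sigma(\mu_i')-\sigma(\mu_i)\big)\ge\sum_BI_{\mu_i'}(z_i)-|B|.$$

Let $b=(J-m)_++(C_0+2)|B|$. Since $n_B\log|B|\ge ck\sqrt{\log k}$, for large $k$ we have
$$C_0|B|\le b\le(K+1)k\le0.7\,n_B\log|B|.$$
Lemma 4 shows that $\sum_BI_{\mu_i'}(Z_i)\ge b$ with conditional probability at least $e^{-(J-m)_+-o(k)}$. On that event,
$$I(\mathbf Z)\ge m-C\sqrt k+b-|B|\ge J.$$
Thus $-\log\mathbb P(I(\mathbf Z)\ge J)\le\mathcal D+(J-m)_++o(k)$, and (D1) completes the proof. ∎
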